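\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\CC}{\mathcal C}
\newcommand{\TT}{\mathbf T}
\newcommand{\WW}{\mathbf W}

\title{Uniform Optimality in Item Quality Control: Symmetric Functions, Nested Constraints, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test item that is used repeatedly may leak, and should then be withdrawn. Chen, Lee and Li studied a rule that, after each test administration, withdraws the fewest items needed to keep the posterior expected proportion of changed items in the pool within a given level. For identically distributed items under uniform sampling, this myopic rule is uniformly optimal: no rule obeying the same constraint has a larger expected pool at any time. Existing proofs rest on monotone couplings of processes whose states are sorted vectors of varying length. We give a short, self-contained proof without couplings. The proof shows that (1) the Bayesian update and (2) the removal step both preserve the class of symmetric nonincreasing functions, after which the theorem follows by a one-line induction.
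\end{abstract}

\section{Introduction}

A testing program draws its test forms from a pool of items that are expensive to write. Each use of an item may compromise it, and whether this has happened can only be inferred from noisy statistics. The program must therefore decide repeatedly which items to withdraw, so that the remaining pool is both trustworthy and large.

\citet{cll} cast this task as Bayesian change detection in many data streams, with a constraint on the local false non-discovery rate. Their rule looks only one step ahead. Their principal optimality result, Theorem~2 in their Appendix~B, is that in a homogeneous model nothing is gained by looking further. The present paper gives a simpler proof of that theorem under the same hypotheses. The inequality printed in the theorem needs a correction, which is explained in Remark~\ref{rmk:statement}.

The closest earlier argument is that of \citet{cl}, who treated the case in which every item is observed at every time. They introduced a partial order on sorted vectors of varying length and constructed monotone couplings for it. \citet{cll} handle random item exposure by carrying over or adapting fourteen lemmas and two propositions of that paper. \citet[Theorem~3]{lcl} allow other measures of risk and utility, again using monotone couplings on the same space. We know of no proof that takes a different route.

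Our main observation is that a symmetric nonincreasing function, evaluated at the pool which the rule retains, equals a maximum over all the subsets that satisfy the risk constraint. Improving the items only enlarges this family of subsets, so the maximum is again symmetric and nonincreasing. The general techniques behind this argument are classical. Comparison of Markov chains through monotone functions is found in \citet{daley}. Nested constraint sets are a standard source of monotonicity in dynamic programming; see \citet{topkis} and \citet[Section~2.2]{light}. Monotonicity of Bayesian updating is familiar from partially observed decision processes \citep{albright,lovejoy}. We prove everything that we need, and no result of these works is assumed.

Section~\ref{sec:model} sets out the model and the rule. Section~\ref{sec:opt} states the theorem and compares the old and new arguments, and Section~\ref{sec:conc} notes two variants. The complete proof is in the appendix.

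\section{Compound Change Point Detection}\label{sec:model}

\subsection{Change Point Model}

Fix $\rho\in(0,1)$, $\lambda\in(0,1]$, and two arbitrary probability densities $p$ and $q$ with respect to a $\sigma$-finite measure $\mu$. The initial pool is $S_1=\{1,\dots,K\}$. Item $k$ behaves normally during its first $\gamma_k$ exposures, where $\gamma_1,\dots,\gamma_K$ are independent and
\[
P(\gamma_k=j)=\rho(1-\rho)^{j-1},\qquad j=1,2,\dots.
\]
At time $t$, each item of the current pool $S_t$ enters the administered set $S_t^*$ with probability $\lambda$. These selections are independent of one another, of the $\gamma_k$, and of the past. Let $e_{kt}=|\{s\le t:k\in S_s^*\}|$ count the exposures of item $k$. Given the $\gamma_k$, the past and $S_t^*$, the observations $X_{kt}$, $k\in S_t^*$, are independent, with density $p$ if $e_{kt}\le\gamma_k$ and density $q$ otherwise.

Let $\F_t$ be generated by the pools, administered sets and observations up to time $t$, with $\F_0$ trivial. A \emph{decision rule} chooses an $\F_t$-measurable detection set $D_t\subset S_t$ at each time $t\ge1$. Detected items are removed and none are added, so $S_{t+1}=S_t\setminus D_t$. Randomized rules are covered by including an independent random seed in every $\F_t$, $t\geq 0$.

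The change point $\tau_k$ is the last time before item $k$ produces a post-change observation. Thus
\[
W_{kt}:=P(\tau_k<t\mid\F_t)=P(\gamma_k<e_{kt}\mid\F_t),
\]
which is the posterior probability computed in Proposition~2 of \citet{cll}.

\subsection{Compound Risk and One-step Rule}

The risk of a detection set $D\subset S_t$ is the posterior expected proportion of changed items among those left behind,
\begin{equation}\label{eq:risk}
R(D\mid\F_t)=\frac{\sum_{k\in S_t\setminus D}W_{kt}}{\max\{|S_t\setminus D|,1\}}.
\end{equation}
Fix a level $\alpha\in[0,1]$, and call a rule \emph{valid} if $R(D_t\mid\F_t)\le\alpha$ almost surely for all $t$.

The \emph{one-step rule} \citep[Algorithm~1]{cll} lists the items of $S_t$ by increasing $W_{kt}$, breaking ties by index. It retains the longest initial segment, possibly empty, on which the average of the $W_{kt}$ is at most $\alpha$. It is valid by construction.

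\begin{remark}[Unknown parameters]
The other theorem of \citet{cll}, their Theorem~1, needs no simplification. There the rule is run with the supremum $\overline W_{kt}$ of the posterior probability over a parameter set containing the true value. Since $W_{kt}\le\overline W_{kt}$, the risk \eqref{eq:risk} is at most the average of the retained $\overline W_{kt}$, and hence at most $\alpha$.
\end{remark}

\section{Uniform Optimality}\label{sec:opt}

We mark a removed item by the value $\infty$. Let $I=[0,1]\cup\{\infty\}$, and let $\WW_t\in I^K$ have $k$th coordinate $W_{kt}$ if $k\in S_{t+1}$ and $\infty$ otherwise. Let $\CC$ be the class of bounded Borel functions on $I^K$ that are invariant under permutations of the coordinates and nonincreasing in each coordinate.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, let unprimed quantities refer to the one-step rule and primed quantities to any valid rule. Then, for all $t\ge1$,
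\begin{equation}\label{eq:general}
Ef(\WW_t')\le Ef(\WW_t)\qquad\text{for every } f\in\CC.
\end{equation}
In particular, for all $t\ge1$,
\begin{equation}\label{eq:size}
E|S_t'|\le E|S_t|
\qquad\text{and}\qquad
E\sum_{s=1}^t|D_s|\le E\sum_{s=1}^t|D_s'|.
\end{equation}
\end{theorem}

Uniform optimality is the statement \eqref{eq:size}. Other choices of $f$ give more. The indicator that at least $n$ coordinates are finite shows that the one-step rule has the stochastically largest pool. The function $\sum_k\max\{1-x_k,0\}$ shows that it retains the largest expected number of pre-change items.

\begin{remark}[Form of the conclusion]\label{rmk:statement}
In the arXiv text of \citet{cll}, the conclusion of Theorem~2 is printed as $E|D_t'|\le E|D_t|$. For the detections made at a single time, neither this inequality nor its reverse holds in general. Take $K=1$, $\lambda=1$ and $\alpha<\rho$, and let the competing rule remove the item at time 1, which is valid. Since $W_{11}=0$, we have $|D_1|=0<|D_1'|$. Since $EW_{12}=\rho>\alpha$, we have $E|D_2|>0=E|D_2'|$.

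The printed inequality should have $S$ in place of $D$, as in \eqref{eq:size}. This is the comparison at which their proof is directed: their couplings order the numbers of retained items, and the theorem of \citet{cl} that they extend concerns pool sizes.
\end{remark}

\begin{remark}[Comparison with existing proofs]
The class $\CC$ expresses the partial order of \citet{cl} through test functions, and the idea that updating and removal respect such an order is theirs. Three parts of the earlier argument become unnecessary. First, we never compare the sets retained from two different pools, because identity \eqref{eq:max} supplies the required monotonicity. Second, items keep their labels, so the transition kernel is a plain product and the law of the order statistics is not needed. Third, the two rules are compared directly through expectations. There are no intermediate rules that switch from one to the other, and no couplings of variables or of processes.
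\end{remark}

\begin{remark}[Choice of state]
We track $\delta_{kt}=P(\gamma_k\le e_{kt}\mid\F_t)$, the probability that the \emph{next} observation of the item will be post-change. It appears as an auxiliary quantity in the proof of Lemma~1 of \citet{cll}. Using it as the state also repairs a small gap in that lemma, which treats $W_{kt}$ as a homogeneous Markov chain. The value $W_{kt}=0$ does not distinguish $e_{kt}=0$ from $e_{kt}=1$. For example, with $p=q$, $\lambda<1$ and no removals,
\[
P(W_{k,t+1}>0\mid W_{kt}=0)=\lambda P(e_{kt}=1\mid e_{kt}\le1)=\frac{t\lambda^2}{1-\lambda+t\lambda},
\]
which depends on $t$. The state $\delta_{kt}$ separates the two cases, taking the values $0$ and $\rho$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

The one-step rule is uniformly optimal because a single choice of items maximizes every function in $\CC$, and looking further ahead only replaces one function in $\CC$ by another. Two variants need no additional work. If $\lambda$, $\alpha$, $p$ and $q$ vary deterministically with time but are common to all items, the proof applies with a time subscript on the maps $\TT$ and $G$ below. If the geometric prior is supported on $\{0,1,\dots\}$, then \eqref{eq:delta} also holds when $e_{kt}=0$, and the proof applies with initial state $(\rho,\dots,\rho)$. Taking $\lambda=1$ in the second variant and summing the pool sizes over time gives Theorem~1 of \citet{cl}.

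The symmetry between items is essential to the argument. When items have different priors, a uniformly optimal rule need not exist \citep[Example~3]{cl}.

\appendix
\bigskip\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of Theorem~\ref{thm:main}}

For a given rule, put $\delta_{kt}=P(\gamma_k\le e_{kt}\mid\F_t)$. For $x\in I^K$ and $A\subset\{1,\dots,K\}$, let $x^A$ be $x$ with every coordinate outside $A$ replaced by $\infty$. The states before and after the removal at time $t$ are
\[
Y_t=(\delta_{1t},\dots,\delta_{Kt})^{S_t},\qquad Z_t=Y_t^{S_{t+1}},
\]
and the initial state is $Z_0=(\delta_{10},\dots,\delta_{K0})=(0,\dots,0)$.

For $d\in[0,1]$, define
\[
w(d)=\frac{\max\{d-\rho,0\}}{1-\rho},\qquad
m_d=(1-d)p+dq,\qquad
\phi(d,z)=\rho+(1-\rho)\frac{d\,q(z)}{m_d(z)},
\]
where the last fraction is read as $d$ when $m_d(z)=0$. Set $w(\infty)=\infty$. Define a Markov kernel $T$ on $I$ by $Tg(\infty)=g(\infty)$ and
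\[
Tg(d)=(1-\lambda)g(d)+\lambda\int g(\phi(d,z))\,m_d(z)\,\mu(\mathrm dz),\qquad d\in[0,1].
\]
Let $\TT$ be the kernel on $I^K$ that moves the coordinates independently according to $T$. The first lemma is Bayes' formula in this notation.

\begin{lemma}\label{lem:bayes}
Under any rule, $W_{kt}=w(\delta_{kt})$, and $E\{f(Y_{t+1})\mid\F_t\}=\TT f(Z_t)$ for all $t\ge0$ and all bounded Borel $f$.
\end{lemma}

\begin{proof}
The decisions are functions of the observed history, and the sampling probabilities do not involve the $\gamma_k$. As a function of $(\gamma_1,\dots,\gamma_K)$, the likelihood of the history up to time $t$ is therefore proportional to $\prod_kL_{kt}(\gamma_k)$, where
\[
L_{kt}(j)=\prod_{s\le t:\,k\in S_s^*}\big\{p(X_{ks})1_{\{e_{ks}\le j\}}+q(X_{ks})1_{\{e_{ks}>j\}}\big\}.
\]
So the $\gamma_k$ are independent given $\F_t$, with $P(\gamma_k=j\mid\F_t)\propto(1-\rho)^jL_{kt}(j)$ for $j\ge1$. Since $L_{kt}(j)$ is constant over $j\ge e_{kt}$, we have $P(\gamma_k=e_{kt}\mid\F_t)=\rho P(\gamma_k\ge e_{kt}\mid\F_t)$ when $e_{kt}\ge1$. In that case
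\begin{equation}\label{eq:delta}
\delta_{kt}=W_{kt}+\rho(1-W_{kt})=\rho+(1-\rho)W_{kt}.
\end{equation}
When $e_{kt}=0$, both $\delta_{kt}$ and $W_{kt}$ vanish. This proves the first claim.

Given $\F_t$, the triples consisting of $\gamma_k$, the next sampling indicator and the resulting observation, if any, are independent over $k\in S_{t+1}$. Hence the posteriors are updated independently, each from its own item's new data. Fix $k\in S_{t+1}$ and write $d=\delta_{kt}$. With probability $1-\lambda$ the item is not used, and $\delta_{k,t+1}=d$. Otherwise $e_{k,t+1}=e_{kt}+1$, and the new observation $X$ is post-change exactly when $\gamma_k\le e_{kt}$, an event of probability $d$. Then $X$ has density $m_d$ and $W_{k,t+1}=d\,q(X)/m_d(X)$, so $\delta_{k,t+1}=\phi(d,X)$ by \eqref{eq:delta}. Coordinates outside $S_{t+1}$ stay at $\infty$. This is the kernel $\TT$.
\end{proof}

\begin{lemma}\label{lem:update}
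If $f\in\CC$, then $\TT f\in\CC$.
\end{lemma}

\begin{proof}
Let $g$ be bounded and nonincreasing on $I$, let $0\le d\le d'\le1$, and put $c=\rho+(1-\rho)d$. The function $\phi$ is nondecreasing in its first argument, $m_{d'}-m_d=(d'-d)(q-p)$, and $q-p$ integrates to zero. Therefore
\begin{align*}
&\int g(\phi(d',\cdot))\,m_{d'}\,\mathrm d\mu-\int g(\phi(d,\cdot))\,m_d\,\mathrm d\mu\\
&\qquad\le\int g(\phi(d,\cdot))\,(m_{d'}-m_d)\,\mathrm d\mu
=(d'-d)\int\big\{g(\phi(d,\cdot))-g(c)\big\}(q-p)\,\mathrm d\mu\le0.
\end{align*}
The last step holds because $\phi(d,\cdot)\ge c$ where $q\ge p$, and $\phi(d,\cdot)\le c$ where $q\le p$. Thus $Tg(d')\le Tg(d)$. Also $Tg(\infty)=\min g\le Tg(d)$, so $Tg$ is nonincreasing on $I$.

By Fubini's theorem, $\TT f$ is the bounded Borel function obtained by applying $T$ to each coordinate of $f$ in turn. Each application preserves monotonicity in that coordinate by the above, and in the other coordinates because it is an average. Finally, $\TT f$ is symmetric because $f$ is symmetric and all coordinates have the same kernel.
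\end{proof}

Call a set $A\subset\{1,\dots,K\}$ \emph{feasible at} $x\in I^K$ if $\sum_{k\in A}w(x_k)\le\alpha|A|$. The empty set is always feasible, and a feasible set contains no $k$ with $x_k=\infty$. List the indices by increasing $w(x_k)$, breaking ties by index. Let $A(x)$ be the longest feasible initial segment, and put $G(x)=x^{A(x)}$. By \eqref{eq:risk} and Lemma~\ref{lem:bayes}, a valid rule has $S_{t+1}$ feasible at $Y_t$ almost surely, and the one-step rule has $Z_t=G(Y_t)$.

\begin{lemma}\label{lem:remove}
If $f\in\CC$, then
\begin{equation}\label{eq:max}
f(G(x))=\max\{f(x^A):A\text{ is feasible at }x\},
\end{equation}
and $f\circ G\in\CC$.
\end{lemma}

\begin{proof}
If $A$ is feasible, so is the initial segment of the same length, and hence $|A|\le|A(x)|$. In particular every $l\notin A(x)$ has $w(x_l)>0$, since otherwise $A(x)\cup\{l\}$ would be feasible. For $k\in A(x)$ we have $w(x_k)\le w(x_l)$, and $w$ is strictly increasing where it is positive, so $x_k\le x_l$. Thus $G(x)$ keeps the $|A(x)|$ smallest coordinates of $x$.

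For feasible $A$, the $i$th smallest coordinate of $G(x)$ is then at most that of $x^A$. Indeed, for $i\le|A|$ it is the $i$th smallest coordinate of $x$, and $x\le x^A$ coordinatewise; for $i>|A|$ the $i$th smallest coordinate of $x^A$ is $\infty$. Since $f\in\CC$, this gives $f(G(x))\ge f(x^A)$. Equality holds at $A=A(x)$, which proves \eqref{eq:max}.

The right side of \eqref{eq:max} is a bounded symmetric function of $x$. It is Borel because there are finitely many sets $A$, each feasible on a Borel set. If $x\le y$ coordinatewise, every $A$ feasible at $y$ is feasible at $x$ and satisfies $f(x^A)\ge f(y^A)$. So the right side is also nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $t$ that $Ef(Z_t')\le Ef(Z_t)$ for all $f\in\CC$. At $t=0$ the two states coincide. Suppose that the claim holds at $t$, and let $f\in\CC$. By Lemmas~\ref{lem:update} and~\ref{lem:remove}, the function $h=\TT(f\circ G)$ belongs to $\CC$. Hence
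\[
Ef(Z_{t+1}')\le Ef(G(Y_{t+1}'))=Eh(Z_t')\le Eh(Z_t)=Ef(G(Y_{t+1}))=Ef(Z_{t+1}).
\]
The first inequality follows from validity and \eqref{eq:max}, and the second is the induction hypothesis. The two equalities involving $h$ are Lemma~\ref{lem:bayes}, applied to each rule with its own filtration. This completes the induction.

Under either rule, $\WW_t$ is obtained by applying the nondecreasing function $w$ to each coordinate of $Z_t$. For $f\in\CC$, the function $x\mapsto f(w(x_1),\dots,w(x_K))$ is also in $\CC$, so \eqref{eq:general} follows. Taking $f$ to be the number of finite coordinates gives $E|S_{t+1}'|\le E|S_{t+1}|$. Since $S_1'=S_1$ and $\sum_{s\le t}|D_s|=K-|S_{t+1}|$ for every rule, this proves \eqref{eq:size}.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Albright(1979)]{albright}
Albright, S.~C. (1979).
Structural results for partially observable Markov decision processes.
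\emph{Operations Research}, 27:1041--1053.

\bibitem[Chen et~al.(2020)]{cll}
Chen, Y., Lee, Y.-H., and Li, X. (2020).
Item quality control in educational testing: Change point model, compound risk, and sequential detection.
arXiv:2008.10104.

\bibitem[Chen and Li(2019)]{cl}
Chen, Y. and Li, X. (2019).
Compound sequential change-point detection in parallel data streams.
arXiv:1909.05903.

\bibitem[Daley(1968)]{daley}
Daley, D.~J. (1968).
Stochastically monotone Markov chains.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 10:305--317.

\bibitem[Light(2023)]{light}
Light, B. (2023).
The principle of optimality in dynamic programming: A pedagogical note.
arXiv:2302.08467.

\bibitem[Lovejoy(1987)]{lovejoy}
Lovejoy, W.~S. (1987).
Some monotonicity results for partially observed Markov decision processes.
\emph{Operations Research}, 35:736--743.

\bibitem[Lu et~al.(2022)]{lcl}
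Lu, Z., Chen, Y., and Li, X. (2022).
Optimal parallel sequential change detection under generalized performance measures.
arXiv:2206.08435.

\bibitem[Topkis(1998)]{topkis}
Topkis, D.~M. (1998).
\emph{Supermodularity and Complementarity}.
Princeton University Press.

\end{thebibliography}

\end{document}
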